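\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Transfer Learning without Accumulation of Information Loss\\ in Gaussian Process Decentralized Data Fusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper shows that the information loss caused by repeatedly switching the support set of a Gaussian process summary need not accumulate. We give a deterministic transfer mechanism that works for every covariance function and every sequence of support sets of size at most $m$. After any number of switches, its loss on each observation is at most twice that of summarizing the observation once, on the worst support set used since it was gathered. The mechanism retains at most $24m^2$ locations, and its memory is independent of the number of switches and of the data size. The factor $2$ can be brought arbitrarily close to $1$. We also prove matching lower bounds for mechanisms that access support sets through their covariances: $\Theta(m^2)$ locations are necessary and sufficient for every constant factor above $\sqrt2$, and for each integer $p\ge3$ there is an interval of factors on which the answer is $\Theta(m^p)$. The guarantee extends to agents that hand their summaries to one another. It yields a bound on the Kullback--Leibler divergence from the centralized posterior that does not grow with the number of transfers.
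\end{abstract}

\section{Introduction}
\label{sec:intro}
Mobile agents that monitor an environmental phenomenon over a long period gather more observations than they can store or transmit. \emph{Gaussian process} (GP) decentralized data fusion \cite{chen} therefore replaces the observations with a summary based on a small \emph{support set} of input locations. A good support set is rarely known in advance. It changes as the agent moves, as the data reveal where accuracy is needed, and as resources vary. By the time it changes, the raw observations have been discarded.

Ouyang and Low \cite{ouyang} addressed this with a transfer learning mechanism that converts a summary on one support set into a summary on another, and they bounded the loss of a single transfer. They also noted that the losses of successive transfers add up. Their remedy, lazy transfer learning, postpones transfer until prediction and keeps a summary for every visited local area somewhere in the team. The same difficulty arises in online sparse GPs \cite{csato,bui}, where it has motivated buffers of past observations \cite{chang}, and in fusion among agents with different inducing inputs \cite{hoang}. Other guarantees for sparse GPs concern batch inference \cite{burt}, the size of the representation needed for online prediction \cite{ohn}, or dictionaries that the algorithm selects itself \cite{calandriello,koppel}.

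For an arbitrary sequence of $t$ support sets, we know of three approaches, and each deteriorates with $t$:
(a) transferring at every switch can multiply the loss by order $\sqrt t$;
(b) postponing all transfers requires up to $t$ stored summaries; and
(c) the logarithmic method of Bentley and Saxe \cite{bentley} stores order $\log t$ summaries and guarantees a factor of order $\sqrt{\log t}$.
This leaves the question of whether an agent can switch indefinitely with both its loss and its memory bounded.

This paper answers the question positively and determines how many locations the agent must retain.
(a) We give a mechanism whose loss factor is an absolute constant, as close to $1$ as desired, and whose memory is polynomial in the support set size $m$ alone (Theorem~\ref{thm:upper}). No assumption is made on smoothness, conditioning, the domain, or how the support sets are chosen.
(b) We prove lower bounds that match its number of retained locations (Theorem~\ref{thm:lower} and Corollary~\ref{cor:stair}). We also show that a better linear formula for converting one summary into the next cannot suffice (Proposition~\ref{prop:same}).
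(c) We extend the guarantee to teams that pass summaries between agents, and to the fused predictive distribution (Propositions~\ref{prop:team} and~\ref{prop:kl}).

The main idea is to summarize each new observation on a list of \emph{older} support sets as well as on the current one. These summaries remain exact when a set is removed from the list. A dimension count shows that any long list contains a set whose removal can be compensated using \emph{later} support sets. The compensation is always computed from exact quantities, so no approximation is applied on top of another.

Two ingredients have precedents. Pruning a list of checkpoints is the principle behind smooth histograms \cite{smooth} and sliding-window matrix sketches \cite{window}, where the list length depends on the logarithm of a range of values or of a condition number. Our recovery step is a variant of the estimator for combining linear measurements with approximating subspaces in \cite{maday,binev}.

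\section{Background and Notations}
\label{sec:background}
\paragraph{Gaussian Processes and Support Sets.}
Let $\{F_x\}_{x\in\mathcal X}$ be a centered GP with covariance $\sigma_{xx'}$. An observation at $x$ is $y_x=F_x+\xi_x$, where the noise terms $\xi_x\sim\mathcal N(0,\sigma_n^2)$ are independent. For finite lists of locations $\mathcal A,\mathcal B$, let $\Sigma_{\mathcal{AB}}$ be their noise-free covariance matrix. Let $\cH$ be the reproducing kernel Hilbert space and $k_x\in\cH$ the representer of $x$, so that $\langle k_x,k_{x'}\rangle=\sigma_{xx'}$. For a support set $\cS$, let $P_\cS$ be the orthogonal projection onto the span of $\{k_z\}_{z\in\cS}$. Then
$$
\sigma_{x|\cS}\triangleq\|k_x-P_\cS k_x\|=(\sigma_{xx}-\Sigma_{x\cS}\Sigma_{\cS\cS}^{+}\Sigma_{\cS x})^{1/2}
$$
is the conditional standard deviation of $F_x$ given $F_\cS$. It measures the loss from summarizing a raw observation at $x$ on $\cS$.

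\begin{defn}[Record and Summary]
The \emph{record} of observations $(\cD,y_\cD)$ on a list $\cZ$ is the pair $(\Sigma_{\cZ\cD}y_\cD,\ \Sigma_{\cZ\cD}\Sigma_{\cD\cZ})$. Given approximate representers $\hat k_x=\sum_{z\in\cZ}w_{xz}k_z$ for $x\in\cD$, their \emph{summary} is
$$
\nu\triangleq\sigma_n^{-2}\sum_{x\in\cD}y_xw_x\ ,\qquad \Psi\triangleq\sigma_n^{-2}\sum_{x\in\cD}w_xw_x^\top\ .
$$
\end{defn}
Records and summaries are additive over disjoint batches of observations. A record is restricted to a sublist, without error, by deleting rows and columns. If $w_x=A\Sigma_{\cZ'x}$ for one matrix $A$ and all $x\in\cD$, then the summary can be computed from the record on $\cZ'$. A summary determines the posterior of $F$ in the model $y_x=w_x^\top F_\cZ+\xi_x$, which at a location $u$ is
\begin{equation}
\mathcal N\big(\Sigma_{u\cZ}(I+\Psi\Sigma_{\cZ\cZ})^{-1}\nu,\ \ \sigma_{uu}-\Sigma_{u\cZ}(I+\Psi\Sigma_{\cZ\cZ})^{-1}\Psi\Sigma_{\cZ u}\big)\ .
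\label{eq:pred}
\end{equation}
For $\hat k_x=P_\cS k_x$, this is the sparse variational posterior of Titsias \cite{titsias}.

\paragraph{Transfer Mechanisms.}
In round $t=1,2,\ldots$, an agent adopts a support set $\cS_t$ with $|\cS_t|\le m$, gathers observations at locations $\cD_t$, summarizes them, and discards them. Future support sets are unknown.

\begin{defn}[Transfer Mechanism]
\label{def:mech}
In round $t$, a \emph{transfer mechanism} retains a sublist $\cZ_t$ of $(\cZ_{t-1},\cS_t)$, where $\cZ_0=\emptyset$. It represents each $x\in\cD_s$ with $s\le t$ by $\hat k_x=\sum_{z\in\cZ_t}w_{xz}k_z$, where $w_x=A_{ts}\Sigma_{\cZ_sx}$. The choice of sublist and the matrices $A_{ts}$ are deterministic functions of the covariance matrices of the lists $(\cZ_{j-1},\cS_j)$ for $j\le t$.
\end{defn}

\begin{defn}[Loss Factor]
A mechanism has \emph{loss factor} $C$ if, for every sequence of support sets, all $s\le t$, and every location $x$ observed in round $s$, its representation in round $t$ satisfies
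\begin{equation}
\|k_x-\hat k_x\|\le C\rho_x\ ,\qquad \rho_x\triangleq\max_{s\le j\le t}\sigma_{x|\cS_j}\ .
\label{eq:loss}
\end{equation}
\end{defn}
Thus the whole history of transfers is compared with a single summarization. Support sets used before $x$ was observed do not enter $\rho_x$, and no additive error is allowed.

The mechanism of \cite{ouyang} replaces $\Sigma_{\cS'x}$ with $\Sigma_{\cS'\cS}\Sigma_{\cS\cS}^{-1}\Sigma_{\cS x}$ when switching from $\cS$ to $\cS'$. In our notation, it has $\cZ_t=\cS_t$ and $\hat k_x=P_{\cS_t}\cdots P_{\cS_s}k_x$. The following elementary fact quantifies its accumulation.

\begin{prop}
\label{prop:proj}
Over $t$ rounds, repeated projection has loss factor $\sqrt t$. This cannot be reduced below $0.39\sqrt t$, even for $m=1$ and the squared exponential covariance function on $\mathbb R$.
\end{prop}
See Appendix~\ref{app:simple} for the proof. In the logarithmic method, two stored summaries that cover equally many rounds are projected onto the current support set and added. Each observation is then projected at most $1+\log_2t$ times, which gives the factor quoted in Section~\ref{sec:intro}.

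\section{Transfer Learning without Accumulation}
\label{sec:upper}
\paragraph{Checkpoints.}
Our mechanism keeps a chronological list $\cC_1,\cC_2,\ldots$ of some past support sets, called \emph{checkpoints}. Write $P_j\triangleq P_{\cC_j}$, and let $\Pi_i$ be the projection associated with $\cC_{\le i}\triangleq(\cC_1,\ldots,\cC_i)$. \emph{Block} $i$ consists of the observations gathered from the round of $\cC_i$ up to, but excluding, the round of $\cC_{i+1}$. The agent stores the record of block $i$ on $\cC_{\le i}$. It can therefore form the summary of this block for any representers that are a fixed linear function of $\Pi_ik_x$.

To keep the list short, the agent must sometimes merge blocks $i$ and $i+1$ and forget $\cC_{i+1}$. The component of $k_x$ in the kernel of $\Pi_i$ is then unavailable, and it can be much larger than $\rho_x$. However, $k_x$ is within $\rho_x$ of the span of each later checkpoint. The next lemma finds a position $i$ at which no unavailable direction is close to several later checkpoints at once. Fix an integer $p\ge2$ and $\theta\in(0,1)$, and set
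$$
\beta\triangleq\lceil m/\theta^2\rceil\ ,\qquad r\triangleq2\beta^{p-1}+1\ ,\qquad \lambda\triangleq(1-\theta)(p-1)/p\ .
$$

\begin{lem}
\label{lem:select}
For any $r$ checkpoints of size at most $m$, there are an index $i\ge1$ and indices $j_1,\ldots,j_p\in\{i+2,\ldots,r\}$, not necessarily distinct, such that $G\triangleq I-p^{-1}\sum_{\ell=1}^pP_{j_\ell}$ satisfies
\begin{equation}
\langle e,Ge\rangle\ge\lambda\|e\|^2\quad\text{whenever }\Pi_ie=0\ .
\label{eq:coercive}
\end{equation}
\end{lem}
See Appendix~\ref{app:select} for the proof, which is constructive.

\paragraph{Recovery.}
Given such indices, define for $f\in\cH$
\begin{equation}
h_f\triangleq\arg\min\{\langle h,Gh\rangle:\ \Pi_ih=\Pi_if\}\ ,\qquad Tf\triangleq\frac1p\sum_{\ell=1}^pP_{j_\ell}h_f\ .
\label{eq:recover}
\end{equation}
Among all vectors that agree with $f$ on the older checkpoints, $h_f$ has the least mean squared distance to the spans of the $p$ later ones.

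\begin{lem}
\label{lem:recover}
Under \eqref{eq:coercive}, $Tf$ is a linear function of $\Pi_if$, and
$$
\|f-Tf\|^2\le\frac1{\lambda p}\sum_{\ell=1}^p\|f-P_{j_\ell}f\|^2\quad\text{for all }f\in\cH\ .
$$
\end{lem}
See Appendix~\ref{app:recover} for the proof. Algorithm~1 stores two objects for each block. The record is used for later merges, and the summary is used only for prediction.

\medskip
\noindent\fbox{\begin{minipage}{0.97\linewidth}
\textbf{Algorithm 1: Checkpoint transfer in round $t$}
\begin{enumerate}
\item Append an empty block with checkpoint $\cS_t$.
\item If there are now $r$ blocks:
\begin{enumerate}
\item Find $i,j_1,\ldots,j_p$ as in Lemma~\ref{lem:select}.
\item Restrict the record of block $i+1$ to $\cC_{\le i}$ and add it to the record of block $i$.
\item Discard the summaries of both blocks. From the merged record, compute a new summary on $(\cC_{j_1},\ldots,\cC_{j_p})$ with representers $\hat k_x=Tk_x$, and store it with these locations.
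\item Delete $\cC_{i+1}$ from the list, and delete its rows and columns from all later records.
\end{enumerate}
\item In the last block, store the record of $\cD_t$ on all checkpoints and the summary of $\cD_t$ with representers $P_{\cS_t}k_x$. Discard the observations.
\item To predict, add the summaries of all blocks, padded with zeros, and apply \eqref{eq:pred}.
\end{enumerate}
\end{minipage}}

\paragraph{Information Loss.}
Our main result bounds the loss and the memory of Algorithm~1 uniformly in time.

\begin{thm}
\label{thm:upper}
For every covariance function, Algorithm~1 is a transfer mechanism with loss factor
$$
C=\sqrt{\frac{p}{(p-1)(1-\theta)}}
$$
that retains at most $2(p+1)m\lceil m/\theta^2\rceil^{p-1}$ locations. For fixed $p$ and $\theta$, it stores $\mathcal O(m^{3p-1})$ numbers and uses a number of arithmetic operations polynomial in $m$ per round and per observation. In particular, $p=2$ and $\theta=1/2$ give loss factor $2$ with at most $24m^2$ locations.
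\end{thm}
See Appendix~\ref{app:upper} for the proof.

\smallskip\noindent\emph{Remark.}
The guarantee is deterministic, so it holds when support sets are chosen from the measurements or from the current summary. By linearity, the algorithm also applies when each round contributes a weighted record $(\Sigma_{\cZ\cD_t}a,\ \Sigma_{\cZ\cD_t}W\Sigma_{\cD_t\cZ})$, with $a$ and $W$ independent of $\cZ$. The prior summaries of \cite{ouyang} have this form.

\paragraph{Information Sharing and Data Fusion.}
As in \cite{ouyang}, an agent may need to hand its information to a teammate. An observation then passes through the support sets of several agents. Such hand-overs cause no accumulation either.

\begin{prop}
\label{prop:team}
Suppose that $N$ agents announce their support sets to one another in each round, and that between rounds any agent may pass everything it holds to another. The loss factor of Theorem~\ref{thm:upper} is still attainable, where $\cS_j$ in \eqref{eq:loss} is the support set of the agent that holds $x$ in round $j$. The resource bounds hold with $m$ replaced by $Nm$ and with at most $N$ records and summaries per block.
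\end{prop}
See Appendix~\ref{app:team} for the proof.

Messages sent only for prediction need not be larger than those of \cite{ouyang}. An agent can project its summary onto any support set $\cS'$ before sending it, and orthogonality gives
\begin{equation}
\|k_x-P_{\cS'}\hat k_x\|^2\le\sigma_{x|\cS'}^2+C^2\rho_x^2\ .
\label{eq:final}
\end{equation}
The first term would be incurred even if the raw observations were available. The next result translates the loss factor into the covariance error studied in \cite{ouyang} and into a guarantee on predictions.

\begin{prop}
\label{prop:kl}
Let $\cD$ contain the observed locations of all agents, represented with loss factor $C$. For every $\cS'$, the matrix $\hat\Sigma_{\cS'\cD}\triangleq(\langle k_z,\hat k_x\rangle)_{z\in\cS',x\in\cD}$ satisfies
$$
\|\Sigma_{\cS'\cD}-\hat\Sigma_{\cS'\cD}\|_F^2\le C^2\|\Sigma_{\cS'\cS'}\|_2\sum_{x\in\cD}\rho_x^2\ .
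$$
Suppose also that the locations, support sets, and hand-overs do not depend on the measurements. Let $\mathbb P(\cdot\mid y_\cD)$ be the exact centralized posterior of $F$, and let $\mathbb Q(\cdot\mid y_\cD)$ be the posterior given by the sum of all summaries. Then
$$
\mathbb E\,\mathrm{KL}\big(\mathbb P(\cdot\mid y_\cD)\,\|\,\mathbb Q(\cdot\mid y_\cD)\big)\le\frac{C^2}{2\sigma_n^2}\sum_{x\in\cD}\rho_x^2\ .
$$
\end{prop}
See Appendix~\ref{app:team} for the proof. For batch inference on one support set $\cS$, the corresponding quantity is $\sum_x\sigma^2_{x|\cS}/(2\sigma_n^2)$, the trace term of \cite{titsias,burt}. If the summaries are projected before they are sent, the same proof applies with \eqref{eq:final} in place of \eqref{eq:loss}.

\section{Lower Bounds and Discussion}
\label{sec:lower}
\paragraph{Summaries on the Current Support Set.}
One might hope to avoid checkpoints by improving the formula that maps the old summary to the new one. This fails even if the formula may use the full history of support sets, including their coordinates.

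\begin{prop}
\label{prop:same}
Let $\sigma_{xx'}=x^\top x'$ on $\mathbb R^{m+1}$. Suppose that $\hat k_x=T_t\cdots T_{s+1}P_{\cS_s}k_x$, where $T_j$ is any linear map from the span of $\cS_{j-1}$ to the span of $\cS_j$ that is determined by $\cS_1,\ldots,\cS_j$. Then \eqref{eq:loss} requires $C\ge\sqrt{m/2}$.
\end{prop}
See Appendix~\ref{app:simple} for the proof.

\paragraph{Number of Retained Locations.}
The next result applies to every mechanism of Definition~\ref{def:mech}, however many numbers it stores. For an integer $p\ge2$, define $\gamma_0\triangleq0$ and $\gamma_{k+1}\triangleq1/(p-\gamma_k)$.

\begin{thm}
\label{thm:lower}
Let $K\ge1$ and $C^2<1/(1-\gamma_K)$. Let $\sigma_{xx'}=\exp(-\|x-x'\|^2/2)$ on $\mathbb R^d$, where $d$ is sufficiently large in terms of $m$, $p$, and $K$. Every transfer mechanism with loss factor $C$ retains at least
$$
\left\lfloor\frac{m-1}{pK^2}\right\rfloor^{p}
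$$
locations in some round of some sequence of support sets.
\end{thm}
See Appendix~\ref{app:lower} for the proof. The sequence $\gamma_k$ increases to the smaller root $(p-\sqrt{p^2-4})/2$ of $\gamma(p-\gamma)=1$. Hence $1/(1-\gamma_k)$ increases to $\kappa_p$, where
$$
\kappa_2=\infty\ ,\qquad \kappa_p=\frac12\left(1+\sqrt{\frac{p+2}{p-2}}\right)\quad\text{for }p\ge3\ .
$$
Since $\gamma_1=1/p$, we have $\kappa_p>p/(p-1)$. The ranges of Theorems~\ref{thm:upper} and~\ref{thm:lower} therefore overlap for every $p$, which gives the following.

\begin{cor}
\label{cor:stair}
Let $M(m,C)$ be the least number of retained locations with which a transfer mechanism attains loss factor $C$ for all covariance functions. For each integer $p\ge2$ and each fixed $C$ with $p/(p-1)<C^2<\kappa_p$,
$$
M(m,C)=\Theta(m^p)\ .
$$
In particular, $M(m,C)=\Theta(m^2)$ for all $C>\sqrt2$, and $M(m,C)=\Theta(m^3)$ for $3/2<C^2<(1+\sqrt5)/2$.
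\end{cor}
For the remaining values, $\kappa_{p+1}\le C^2\le p/(p-1)$, the two theorems place $M(m,C)$ between orders $m^p$ and $m^{p+1}$. We have not determined the exponent in these gaps. It is of order $1/(C-1)$ as $C\downarrow1$, and $C=1$ is unattainable with any bounded number of locations when $m\ge2$ (Appendix~\ref{app:lower}).

\paragraph{Scope.}
The results have three limitations.
(a) The guarantee for $x$ is only as good as the worst support set used since $x$ was observed. It says little about an area that the agent has entirely left. The impossibility of $C\le1$ shows that this cannot be avoided in the worst case.
(b) Optimality concerns retained locations. With $p=2$, the algorithm stores $\mathcal O(m^5)$ numbers in exact arithmetic, and we do not know whether this is necessary. For missions of moderate length, the logarithmic method is cheaper.
(c) Theorem~\ref{thm:lower} concerns mechanisms that choose what to retain from the covariances of the support sets. It does not cover methods that exploit coordinates in a fixed low dimension, or randomized sketches \cite{clarkson} built from shared sample paths of the prior.

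\section{Conclusion}
This paper shows that accumulation of information loss can be eliminated from GP data fusion with changing support sets. An agent that keeps exact records on a bounded list of older support sets can switch indefinitely, and hand its information to other agents, at essentially the loss of one summarization on the worst support set encountered. For loss factors above $\sqrt2$, a quadratic number of retained locations is necessary and sufficient. The main open problem is to reduce the storage needed for the records.

\appendix

\section{Proofs of Propositions~\ref{prop:proj} and~\ref{prop:same}}
\label{app:simple}
\paragraph{Proposition~\ref{prop:proj}.}
For an orthogonal projection $P$, the decomposition $f-Pg=(f-Pf)+P(f-g)$ is orthogonal. So $\|f-Pg\|^2\le\|f-Pf\|^2+\|f-g\|^2$, and induction gives $\|k_x-\hat k_x\|^2\le\sum_{j=s}^t\sigma^2_{x|\cS_j}\le t\rho_x^2$.

For the lower bound, let $\sigma_{xx'}=e^{-(x-x')^2/2}$, $\delta=t^{-1/2}$, and $\cS_j=\{(-1)^j\delta\}$. Observe $x=0$ in round $1$. Then $\rho_x^2=1-e^{-\delta^2}\le1/t$, while $\|\hat k_x\|=e^{-\delta^2/2}e^{-2\delta^2(t-1)}\le e^{-1/2}$. Hence $\|k_x-\hat k_x\|\ge1-e^{-1/2}>0.39$. \hfill$\Box$

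\paragraph{Proposition~\ref{prop:same}.}
Here $\cH=\mathbb R^{m+1}$ and $k_x=x$. We choose orthonormal vectors $n_1,n_2,\ldots$ successively and take $\cS_j$ to be a basis of $n_j^\perp$. Put $z_1\triangleq n_1$ and $z_j\triangleq n_j-T_jn_j$ for $j\ge2$. Since $T_jn_j\perp n_j$, we have $\|z_j\|\ge1$. Choose each $n_j$ orthogonal to all earlier $n_i$ and $z_i$. This is possible for $j\le t\triangleq\lfloor m/2\rfloor+1$.

An observation in round $j-1$ at $x\in n_{j-1}^\perp\cap n_j^\perp$ has $\rho_x=0$ in round $j$. So \eqref{eq:loss} forces $T_j$ to fix this intersection, and $T_jv=v-\langle n_j,v\rangle z_j$ for all $v\in n_{j-1}^\perp$. By induction, an observation at $x$ in round $1$ is represented in round $t$ by $x-\sum_{j\le t}\langle n_j,x\rangle z_j$. Take $x=\sum_{j\le t}\pm n_j$ with independent uniform signs. Then $\rho_x=1$, and the mean squared loss is $\sum_j\|z_j\|^2\ge t>m/2$. \hfill$\Box$

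\section{Proof of Lemma~\ref{lem:select}}
\label{app:select}
The projections $\Pi_1\preceq\cdots\preceq\Pi_r$ are nested, so $\Pi_b-\Pi_a$ is an orthogonal projection for $a\le b$. We construct nested integer intervals $[a_\ell,j_\ell]$ of length $2\beta^{\ell-1}$ for $\ell=p,p-1,\ldots,1$, starting with $[a_p,j_p]=[1,r]$.

Given $[a_\ell,j_\ell]$ with $\ell\ge2$, divide it into $\beta$ consecutive intervals $[a,b]$ of equal length that share endpoints. Summing over them,
$$
\sum_{[a,b]}\tr\big((\Pi_b-\Pi_a)P_{j_\ell}\big)=\tr\big((\Pi_{j_\ell}-\Pi_{a_\ell})P_{j_\ell}\big)\le\tr P_{j_\ell}\le m\ .
$$
Let $[a_{\ell-1},j_{\ell-1}]$ be an interval with the smallest term. Then
\begin{equation}
\tr\big((\Pi_{j_{\ell-1}}-\Pi_{a_{\ell-1}})P_{j_\ell}\big)\le m/\beta\le\theta^2\ .
\label{eq:pigeon}
\end{equation}
Finally set $i\triangleq a_1$, so that $i+2=j_1\le\cdots\le j_p=r$.

Define $R:\cH\to\cH^p$ by $Re\triangleq(P_{j_\ell}(I-\Pi_i)e)_{\ell=1}^p$. The blocks of $RR^*$ are $P_{j_\ell}(I-\Pi_i)P_{j_{\ell'}}$, and the diagonal ones have norm at most $1$. Let $\ell<\ell'$. Since $P_{j_\ell}=P_{j_\ell}\Pi_{j_\ell}$,
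$$
\|P_{j_\ell}(I-\Pi_i)P_{j_{\ell'}}\|^2\le\|(\Pi_{j_\ell}-\Pi_i)P_{j_{\ell'}}\|^2\le\tr\big((\Pi_{j_\ell}-\Pi_i)P_{j_{\ell'}}\big)\le\theta^2\ .
$$
The second inequality bounds the operator norm by the Hilbert--Schmidt norm. The third uses $[i,j_\ell]\subseteq[a_{\ell'-1},j_{\ell'-1}]$ and \eqref{eq:pigeon}.

The norm of a block operator is at most the norm of the matrix of its block norms. That matrix is symmetric with row sums at most $1+(p-1)\theta$, so $\|R\|^2\le1+(p-1)\theta$. If $\Pi_ie=0$, then
$$
\langle e,Ge\rangle=\|e\|^2-\frac{\|Re\|^2}{p}\ge\Big(1-\frac{1+(p-1)\theta}{p}\Big)\|e\|^2=\lambda\|e\|^2\ .\qquad\Box
$$

\section{Proof of Lemma~\ref{lem:recover}}
\label{app:recover}
Let $U$ be the range of $\Pi_i$. By \eqref{eq:coercive}, the compression $G_\perp$ of $G$ to $U^\perp$ is positive and invertible. The minimizer in \eqref{eq:recover} is therefore unique. It is characterized by $f-h_f\in U^\perp$ and $Gh_f\in U$, and equals
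$$
h_f=\Pi_if-G_\perp^{-1}(I-\Pi_i)G\,\Pi_if\ .
$$
So $Tf=(I-G)h_f$ is linear in $\Pi_if$.

Put $e\triangleq f-h_f$. Then $f-Tf=e+Gh_f$ and $\langle e,Gh_f\rangle=0$. Since $0\preceq G\preceq I$, we have $G^2\preceq G$. Together with \eqref{eq:coercive} and $\lambda\le1$, this gives
$$
\langle f,Gf\rangle=\langle e,Ge\rangle+\langle h_f,Gh_f\rangle\ge\lambda\|e\|^2+\|Gh_f\|^2\ge\lambda\|f-Tf\|^2\ .
$$
The left side equals $p^{-1}\sum_\ell\|f-P_{j_\ell}f\|^2$. \hfill$\Box$

\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}
We show by induction that the following hold at the end of every round.
\begin{enumerate}
\item[(i)] There are at most $r-1$ blocks. They partition the observations, and each observation precedes the checkpoints of all later blocks.
\item[(ii)] Block $i$ holds the exact record of its observations on $\cC_{\le i}$.
\item[(iii)] Each block holds a summary on at most $pm$ locations whose representers satisfy $\|k_x-\hat k_x\|^2\le\rho_x^2/\lambda$.
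\end{enumerate}
Property (i) is preserved because each round adds one block and, when there are $r$, merges two consecutive ones. Property (ii) is preserved because records are created from raw observations and are afterwards only restricted and added.

For (iii), the new block has loss $\sigma_{x|\cS_t}=\rho_x$. A block that is not merged keeps its summary and the locations on which it is based, and $\rho_x$ does not decrease with time. For the merged block, $\Pi_ik_x$ is a linear function of $\Sigma_{\cC_{\le i}x}$. By Lemma~\ref{lem:recover}, so is $Tk_x$, and hence the new summary can be computed from the merged record. Let $x$ belong to block $i$ or $i+1$. Since $j_\ell\ge i+2$, property (i) shows that each $\cC_{j_\ell}$ was adopted after $x$ was observed and no later than the current round. Thus $\|k_x-P_{j_\ell}k_x\|\le\rho_x$, and Lemma~\ref{lem:recover} gives (iii). This proves the loss factor $\lambda^{-1/2}$.

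Let $\cZ_t$ consist of the checkpoints and the locations of the block summaries. All of these come from $(\cZ_{t-1},\cS_t)$, and $|\cZ_t|\le(r-1)(p+1)m=2(p+1)m\beta^{p-1}$. The operator $G$ preserves the span of the checkpoints and is the identity on its orthogonal complement, so $h_f$ lies in that span. The traces in \eqref{eq:pigeon} and the matrix of $T$ are therefore computable by linear algebra from the covariance matrix of at most $rm$ checkpoint locations. This verifies Definition~\ref{def:mech} and the running time. Finally, there are fewer than $r$ records, each with $\mathcal O(r^2m^2)$ entries, and $r=\mathcal O(m^{p-1})$. \hfill$\Box$

\section{Proofs of Propositions~\ref{prop:team} and~\ref{prop:kl}}
\label{app:team}
\paragraph{Proposition~\ref{prop:team}.}
Use the union of the $N$ support sets of a round as its checkpoint. It has size at most $Nm$. The list of checkpoints and the indices of Lemma~\ref{lem:select} depend only on the support sets, so all agents compute the same ones.

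Divide each block into at most $N$ parts, each with its own record and summary. We maintain the invariant that the observations in one part of block $i$ have a common holder in every round from that of $\cC_{i+1}$ onward. Each part notes its holder at every later checkpoint. A new block is divided according to the agent that gathered the observations, and each part is summarized on that agent's support set. The invariant holds for this block because observations held together are never separated.

When blocks $i$ and $i+1$ merge, combine the parts that had the same holder in the round of $\cC_{i+2}$. There are at most $N$ resulting parts, and they satisfy the invariant. In particular, each is now held by one agent, which can form its record locally.

For such a part, replace $P_{j_\ell}$ in the definitions of $G$ and $T$ with the projection for the support set of its holder in the round of $\cC_{j_\ell}$. This projection is at most $P_{j_\ell}$, so $G$ can only increase, and both \eqref{eq:coercive} and $0\preceq G\preceq I$ still hold. The arguments of Appendices~\ref{app:recover} and~\ref{app:upper} now apply to each part. \hfill$\Box$

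\paragraph{Proposition~\ref{prop:kl}.}
For every $g\in\cH$, we have $\sum_{z\in\cS'}\langle k_z,g\rangle^2\le\|\Sigma_{\cS'\cS'}\|_2\|g\|^2$. Taking $g=k_x-\hat k_x$ and summing over $x$ proves the first claim.

For the second, let $\mathbb P$ and $\mathbb Q$ be the joint laws of $(F,y_\cD)$ under $y_x=F_x+\xi_x$ and $y_x=w_x^\top F_\cZ+\xi_x$, respectively. They give $F$ the same law. By the chain rule for relative entropy, the expected divergence between the posteriors is at most
$$
\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)=\sum_{x\in\cD}\frac{\mathbb E(F_x-w_x^\top F_\cZ)^2}{2\sigma_n^2}=\sum_{x\in\cD}\frac{\|k_x-\hat k_x\|^2}{2\sigma_n^2}\ .
$$
The claim follows from \eqref{eq:loss}. \hfill$\Box$

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}
Fix $\delta>0$ and let $e_1,\ldots,e_d$ be the standard basis of $\mathbb R^d$. We call its indices \emph{axes}. To \emph{play} a set $B_j$ of axes in round $j$ means to present $\cS_j=\{0\}\cup\{\delta e_a:a\in B_j\}$. An axis $a$ is \emph{forgotten in} $[s,t]$ if $\delta e_a\notin\cZ_j$ for some $j\in[s,t]$. In particular, this holds if $a$ has not been played up to and including round $s$.

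\begin{lem}
\label{lem:forget}
Let $\pi$ be a probability distribution on at most $n$ axes, all forgotten in $[s,t]$, such that $\pi(B_j)\ge\gamma$ for all $j\in[s,t]$. Then the loss factor of the mechanism satisfies
$$
C\big(\sqrt{1-\gamma}+(1+\sqrt n)\delta\big)\ge e^{-\delta^2/2}\ .
$$
\end{lem}
\emph{Proof.} Identify $k_u$ with $e^{-\|u\|^2/2}(u^{\otimes i}/\sqrt{i!})_{i\ge0}$, which preserves inner products. With $\tau=\|u\|^2$, the inequality $e^{-\tau/2}\ge1-\tau/2$ gives
\begin{equation}
\|k_u-(1,u,0,\ldots)\|^2=2+\tau-2e^{-\tau/2}(1+\tau)\le\tau^2\ .
\label{eq:linear}
\end{equation}
Observe $x\triangleq\delta\sum_a\sqrt{\pi(a)}\,e_a$ in round $s$. For each $a$ in the support of $\pi$, fix $j_a\in[s,t]$ with $\delta e_a\notin\cZ_{j_a}$. Given signs $\varepsilon_a\in\{\pm1\}$, modify the sequence of support sets by replacing $\delta e_a$ with $\varepsilon_a\delta e_a$ in all rounds after $j_a$.

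By induction on $j$, the modified list $(\cZ_{j-1},\cS_j)$ is the image of the original under the orthogonal map that multiplies coordinate $a$ by $\varepsilon_a$ for all $a$ with $j_a<j$. The induction step uses the fact that $\cZ_{j_a}$ has no nonzero location on axis $a$. The mechanism thus sees the same covariance matrices and makes the same choices. Since $j_a\ge s$, the list $\cZ_s$ is unchanged, and so is $w_x$.

The final list $\cZ_t$ is transformed by the map $R_\varepsilon$ that applies all the signs. Hence the degree-one component of $\hat k_x$ is $R_\varepsilon v$, for a vector $v\in\mathbb R^d$ that does not depend on $\varepsilon$. For independent uniform signs, $\mathbb E\langle x,R_\varepsilon v\rangle=0$, so
$$
\mathbb E\|k_x-\hat k_x\|^2\ge\mathbb E\|e^{-\delta^2/2}x-R_\varepsilon v\|^2\ge e^{-\delta^2}\delta^2\ .
$$
Fix signs for which the loss is at least $e^{-\delta^2/2}\delta$.

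For $j\in[s,t]$, the modified $\cS_j$ contains $0$ and a point $\eta_a\delta e_a$ with $\eta_a\in\{\pm1\}$ for each $a\in B_j$. Approximate $k_x$ by $k_0+\sum_{a\in B_j}\eta_a\sqrt{\pi(a)}\,(k_{\eta_a\delta e_a}-k_0)$. By \eqref{eq:linear},
$$
\sigma_{x|\cS_j}\le\delta\sqrt{1-\pi(B_j)}+\delta^2+\delta^2\sum_a\sqrt{\pi(a)}\le\delta\sqrt{1-\gamma}+(1+\sqrt n)\delta^2\ .
$$
Substituting both bounds into \eqref{eq:loss} proves the lemma. \hfill$\Box$

\medskip
Let $b\triangleq\lfloor(m-1)/(pK^2)\rfloor$, which we may assume is positive. Suppose that the mechanism always retains fewer than $b^p$ locations. Since $C^2(1-\gamma_K)<1$, we can fix $\delta$ so small that the conclusion of Lemma~\ref{lem:forget} is false for $\gamma=\gamma_K$ and $n=Kp$. We now construct a sequence that satisfies its hypotheses.

We define a procedure $\textsc{Play}(k,B)$ for $0\le k\le K$ and a set $B$ of axes. Every set that it plays contains $B$. If it ends in round $t$, it returns one of its rounds $s$ and a probability distribution $\pi$ such that
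\begin{itemize}
\item[($*$)] $\pi$ is supported on at most $1+k(p-1)$ axes, all forgotten in $[s,t]$, and $\pi(B_j)\ge\gamma_k$ for all $j\in[s,t]$.
\end{itemize}
Below, a \emph{new} axis is one not previously assigned anywhere in the construction, and $\mathbf 1_a$ is the point mass at $a$.

\paragraph{Base case.} $\textsc{Play}(0,B)$ plays $B$ for one round. It returns that round and the point mass at a new axis. This satisfies ($*$).

\paragraph{Recursive case.} Let $k\ge1$. Assign a set $W_\omega$ of $b$ new axes to each word $\omega=(i_1,\ldots,i_{p-1})\in\{1,\ldots,b\}^{p-1}$. Assign one new axis $q(i_1,\ldots,i_\ell)$ to each prefix of length $\ell\in\{1,\ldots,p-2\}$. For each word $\omega$ in lexicographic order, call $\textsc{Play}(k-1,B^\omega)$ and denote its output by $(s_\omega,\pi_\omega)$. Here $B^\omega$ is the union of
\begin{itemize}
\item the sets $B$ and $W_\omega$,
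\item the axes $q(i_1,\ldots,i_{\ell-1},i)$ for $1\le\ell\le p-2$ and $i<i_\ell$, and
\item the supports of $\pi_{(i_1,\ldots,i_{p-2},i)}$ for $i<i_{p-1}$.
\end{itemize}
The sets $W_\omega$ contain $b^p$ axes in total. So in the last round $t$ there are a word $\omega=(i_1,\ldots,i_{p-1})$ and an axis $a\in W_\omega$ with $\delta e_a\notin\cZ_t$. Return $s\triangleq s_\omega$ and
$$
\pi\triangleq\frac{1}{p-\gamma_{k-1}}\Big(\pi_\omega+(1-\gamma_{k-1})\mathbf 1_a+\sum_{\ell=1}^{p-2}\mathbf 1_{q(i_1,\ldots,i_\ell)}\Big)\ .
$$

We verify ($*$). The measure in parentheses has mass $p-\gamma_{k-1}$, and its support has at most $p-1$ more axes than that of $\pi_\omega$. The axes of $\pi_\omega$ are forgotten in $[s,t]$ by induction, and $a$ is forgotten by its choice. Each $q(i_1,\ldots,i_\ell)$ is played only after all calls with that prefix have ended. It has therefore not been played by round $s$, and is forgotten too.

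It remains to show that the measure in parentheses gives mass at least $1$ to each set played in $[s,t]$. There are three cases.
\begin{itemize}
\item During the call for $\omega$, from round $s$ onward, $\pi_\omega$ contributes at least $\gamma_{k-1}$ and $a\in W_\omega$ contributes $1-\gamma_{k-1}$.
\item During a later call whose word first differs from $\omega$ at a position $\ell\le p-2$, the axis $q(i_1,\ldots,i_\ell)$ is played throughout.
\item During a later call whose word differs from $\omega$ only in the last position, the whole support of $\pi_\omega$ is played throughout.
\end{itemize}
Hence $\pi(B_j)\ge1/(p-\gamma_{k-1})=\gamma_k$, which proves ($*$).

\paragraph{Completing the proof.} Run $\textsc{Play}(K,\emptyset)$. Each of the $K$ levels of recursion enlarges the set of axes by at most
$$
b+(p-2)b+b\big(1+(K-1)(p-1)\big)=b\big(1+K(p-1)\big)\le bKp\ .
$$
Every support set therefore has at most $1+bpK^2\le m$ locations. The total number of axes used is bounded in terms of $m$, $p$, and $K$, which determines $d$. By ($*$), the output satisfies the hypotheses of Lemma~\ref{lem:forget} with $\gamma=\gamma_K$ and $n=Kp$. This contradicts the choice of $\delta$. \hfill$\Box$

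\paragraph{Loss factor $1$.}
Let $m\ge2$, and suppose that a mechanism retains at most $M$ locations. Play a single new axis in each of $t=M+1$ rounds. The axis of some round $s$ is absent from $\cZ_t$. The axes of rounds $s,\ldots,t$ are then all forgotten in $[s,t]$, and the uniform distribution on them satisfies the hypotheses of Lemma~\ref{lem:forget} with $\gamma=1/(M+1)$ and $n=M+1$. Letting $\delta\to0$ gives $C^2\ge1+1/M>1$.

\end{document}
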